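# Learning Unions of High Dimensional Polyhedra with Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beimel and Kushilevitz [5] showed that unions of disjoint axis-parallel boxes in $\Re^n$ can be learned in polynomial time with membership queries. For rational targets, we allow the facets to have arbitrary directions and the objects to overlap. Consider any number of closed convex polyhedra in $\Re^n$, given by a total of $m$ inequalities with $L$-bit integer coefficients, such that no point lies in more than $d$ of them. We give a deterministic algorithm that exactly learns their union, from membership queries and equivalence queries with general hypotheses, in time $(nmL)^{O(d^2)}$. Hence, for every fixed $d$, this class is PAC+MQ learnable in polynomial time under every distribution. No margin, separation, or general position is assumed.

**Keywords:** Computational learning, Exact learning, Membership queries, Polyhedra, Hyperplane arrangements.

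## 1 Introduction

Few classes of unions of geometric objects are known to be efficiently learnable when both the dimension and the number of objects grow. The main examples are built from axis-parallel boxes [3, 4, 5]. A box is a product of intervals, so a union of disjoint boxes has a small multiplicity automaton, and such automata can be learned. This method has no evident analogue when the facets may point in any direction.

For general polyhedra, Kwek and Pitt [10] learn unions of *disjoint* polyhedra in time polynomial in the inverse of the distance between them. Beimel and Kushilevitz [5] single out this dependence, which can be exponential in the description of the target. When two polyhedra touch or overlap, the bound gives nothing.

In this paper we learn unions of closed rational polyhedra of *overlap* $d$, meaning that every point, boundary points included, lies in at most $d$ of them. For $m$ inequalities with $L$-bit coefficients in dimension $n$, our algorithm exactly learns the union in time $(nmL)^{O(d^2)}$ (Theorem 4.3). The number of polyhedra is unrestricted. They may be unbounded or lower dimensional, and any number of them may share a bounding hyperplane. The disjoint case is $d=1$. Already for $d=2$ the union may be connected and have many holes, and entire facets may be hidden inside other polyhedra. Some restriction is necessary unless DNF formulae are learnable (Remark 4.4).

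Our starting point is that one need not recover the individual polyhedra. Fix a positive point $b$. It suffices to have a test that accepts the points of a polyhedron containing $b$ and rejects the negative points. Given $z$, our test assumes that the segment $[b,z]$ is positive and looks for a contradiction. If two sides of a triangle are positive, and the union is locally convex throughout the triangle, then the third side is positive too. The test uses this rule to carry its assumption over to segments examined earlier.

To apply the rule, the test must know where the union is not locally convex. This is another learning problem, and we solve it recursively. A point of local nonconvexity lies in at least two polyhedra. We formulate the problem so that the points sought at level $k$ of the recursion lie in at least $k$ polyhedra. The recursion therefore has depth $d$.

A second difficulty is that a segment can pass from one polyhedron to another at a place that no query on the segment reveals. We handle this by comparing three segments at a time. Certain $3\times3$ linear systems tell us where to subdivide them. We prove that once a test has made polynomially many errors, queries determined by this subdivision expose a new bounding hyperplane (Lemma 3.3).

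In the unit-cost model, our running time does not depend on the precision of the examples, which may be arbitrary real points. It does depend on the bit length of the target's coefficients, as it must for exact identification. In this respect the PAC algorithm of [5] for boxes is stronger. That algorithm also handles $O(\log n)$ intersecting boxes in polynomial time, whereas our bound is polynomial only for constant overlap. Our hypotheses are efficiently evaluable programs rather than lists of polyhedra.

In constant dimension, very general geometric classes are learnable [6]. In high dimension without membership queries, even a single polyhedron is hard to learn under cryptographic assumptions (e.g., [7]). The closest positive results are that of Kwek and Pitt and the algorithm of [3] for DNF formulae in which each assignment satisfies $O(1)$ terms. We borrow three tools. Recovering a hyperplane from nearby binary searches goes back to Baum [2]; see also [10, 9]. The rounding of examples is due to Frank and Tardos [8]. The triangle rule is in the spirit of Tietze's theorem on local convexity [13].

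## 2 Preliminaries

### 2.1 Learning Models

Let $f:\Re^n\to\{0,1\}$ be the target. A *membership query* (MQ) returns $f(x)$ for a chosen point $x$. An *equivalence query* (EQ) presents a hypothesis $h$, and either confirms that $h\equiv f$ or returns a point where they differ. An *exact* learner uses these queries to find $h\equiv f$ [1]. Our hypotheses are programs that make no queries. An arithmetic operation or comparison on real numbers costs one unit of time.

A *PAC+MQ* learner has membership queries and labeled examples from an unknown distribution. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. An exact learner that asks $q$ equivalence queries yields a PAC+MQ learner, by testing each hypothesis on $\lceil\epsilon^{-1}\ln(q/\delta)\rceil$ fresh examples [1].

We also use *on-line* learners [12]. Such a learner receives points and predicts their values without making queries. After a mistake it may make queries and update its state.

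### 2.2 Classes of Polyhedra

The target $f$ is the characteristic function of $P_1\cup\dots\cup P_t$. Each $P_i$ is defined by one or more *target inequalities* $a\cdot x\le\beta$, with integer coefficients of absolute value at most $2^L$. There are at most $m$ inequalities in total, where $m\ge2$. Write

$$S(x)=\{i: x\in P_i\},\qquad P_S=\bigcap_{i\in S}P_i .$$

We assume that $|S(x)|\le d$ for every $x$. Thus $S(x)$ takes at most $T=(m+1)^d$ values. The learner is given $n,m,L,d$.

The *size* of a rational point is the largest bit length among its common denominator and its numerators. At a point of size $\ell$, each target inequality is either tight or off by at least $2^{-\ell}$. So, without knowing the inequalities, we can compute a step length that changes the sign of none of the non-tight ones. This is what we mean by a *small* step.

The next lemma is the method of Frank and Tardos. We include its proof because we apply it to real inputs.

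**Lemma 2.1** [8] *Given $z\in\Re^n$, one can compute in time $\mathrm{poly}(n,L)$ a rational point $\bar z$ of size $\mathrm{poly}(n,L)$ with $S(\bar z)=S(z)$.*

**Proof:** Let $A=(n+1)2^L$ and $Q=2^{(n+1)^2}(4A)^{n+1}$. Scale $y=(z,1)$ so that $\|y\|_\infty=1$, and approximate it by a rational vector to within $1/(4AQ)$. The simultaneous approximation algorithm of [11], with accuracy $1/(4A)$, then gives an integer $1\le q\le Q$ and an integer vector $p$ with $\|qy-p\|_\infty\le1/(2A)$.

The residual $qy-p$ vanishes wherever $y_i\in\{0,\pm1\}$, so its support is smaller than that of $y$. For an integer vector $a$ with $\|a\|_1\le A$, the sign of $a\cdot y$ is that of $a\cdot p$ if this is nonzero, and that of $a\cdot(qy-p)$ otherwise.

Repeating on the residual until it vanishes gives $p_1,\dots,p_k$ with $k\le n+1$. The vector $\sum_i(AQ+1)^{-i}p_i$ has the same sign as $y$ against every such $a$. Its last coordinate is therefore positive, and dividing by it gives $(\bar z,1)$. $\square$

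### 2.3 Colorings

We now define the problem on which we recurse. It lives in an affine subspace $E$ that has a description of $\mathrm{poly}(n,L)$ bits, including a basis $e_1,\dots,e_r$ of its directions. To avoid special cases, we append two coordinates on which the target does not depend. Every $E$ will contain these two directions, so $r\ge2$. Interiors and codimensions are relative to $E$.

A *wall* is a hyperplane of $E$ obtained by intersecting $E$ with the boundary of a target inequality. There are at most $m$ walls. A point is *regular* if it lies on no wall. For a rational $x\in E$, let

$$\tilde x=x+\eta e_1+\eta^2e_2+\dots+\eta^re_r .$$

For small $\eta>0$ this point is regular, and its side of each wall does not depend on $\eta$. If $x$ has size $\ell$, then $\tilde x$ can be given size $O(n\ell)+\mathrm{poly}(n,L)$.

**Definition 2.2 [Coloring]** *A* coloring *is a pair $\langle E,\kappa\rangle$, where $\kappa$ maps subsets of $\{1,\dots,t\}$ to $\{0,1,2\}$ and is monotone under inclusion. The* color *of a rational point $x\in E$ is $\chi(x)=\kappa(S(\tilde x))$. The coloring has* level $k$ *if every regular point of color 1 lies in at least $k$ polyhedra.*

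The learner of a coloring knows $E$ and may query $\chi$. Its task is to predict whether $\chi(x)=1$. The basic example is $\kappa(S)=\min\{|S|,1\}$, which has level 1. Color 2 arises in the recursion, where it describes, for instance, a notch between two polyhedra that is filled by a third.

A regular point $x$ lies in the interior of $P_{S(x)}\cap E$. By monotonicity,

$$\chi(y)\ge\kappa(S)\quad\text{for every rational $y$ in the interior of }P_S\cap E. \tag{1}$$

**Lemma 2.3** *Given $x,x'$ with $\chi(x)\ne\chi(x')$, one can find a wall separating $\tilde x$ from $\tilde x'$, using color queries, in time polynomial in $n$, $L$ and the sizes of $x,x'$.*

**Proof:** Fix $\tilde x$. Choose the $\eta$ of $\tilde x'$ so that $\tilde x'$ also avoids every hyperplane spanned by $\tilde x$ and an intersection of two walls. These hyperplanes have polynomial size, so polynomially many bits suffice. The segment $[\tilde x,\tilde x']$ now crosses walls one at a time, at points of polynomial size.

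Binary search followed by continued fractions finds a crossing $p$ at which the color changes. Take a subsegment around $p$, inside a ball that meets no other wall. For each $i$, translate it by a small multiple of $e_i$ and find the crossing again. These crossings and $p$ affinely span the wall. $\square$

### 2.4 Arrangements

The learner keeps a set $\mathcal H$ of known walls. A *flat* is a nonempty intersection of members of $\mathcal H$. A *face* is a nonempty set consisting of all points with a given sign vector with respect to $\mathcal H$. Faces of codimension 0, 1 and 2 are *chambers*, *facets* and *ridges*. A fixed linear programming algorithm computes, from the sign vector of a face $F$, a point $z_F\in F$ of size $\mathrm{poly}(n,L)$.

The *label* of a chamber $c$ is $\lambda(c)=\chi(z_c)$. Since some walls are unknown, the color need not be constant on $c$. A *discrepancy* is a point $x$ with $\tilde x\in c$ and $\chi(x)\ne\lambda(c)$. By Lemma 2.3, a discrepancy yields a wall outside $\mathcal H$.

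Let $F$ be a facet or a ridge. The known walls containing $F$ divide the directions of $E$ into at most $2m$ open cones, called *sectors*. They depend only on the flat spanned by $F$, and they correspond to the chambers incident to $F$. Among these chambers, $c$ is *between* $c'$ and $c''$ if some direction in its sector is the sum of a direction in the sector of $c'$ and one in the sector of $c''$.

**Definition 2.4 [Singular Face]** *A facet or ridge is* singular *if it is incident to chambers of labels 1 and 2, or if at this face a chamber of label 0 is between two chambers of label 1.*

Thus, at a nonsingular face, a chamber between two chambers of label 1 has label 1.

A set of points is in *general position* if, for $k=0,1,2$, any $k+1$ of them are affinely independent and their affine hull misses all flats of codimension $k+1$. In that case the plane through three of the points meets a flat of codimension 2 in at most one point, because a line in this plane would meet one of the three lines joining the points. We call these intersection points the *vertices* of the plane. For the same reason, the affine hull of four of the points meets a flat of codimension 3 in at most one point.

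**Lemma 2.5** *Given a set in general position and a chamber $c$, one can find in polynomial time a regular point $z\in c$ of color $\lambda(c)$ whose addition preserves general position. The size of $z$ is polynomial in $n$, $L$, $\log m$ and the logarithm of the number of given points.*

**Proof:** For every set $X$ of $k\le2$ given points, it suffices to avoid $\mathrm{aff}(X)$ and the subspaces $\mathrm{aff}(X\cup F)$, where $F$ is a flat of codimension $k+1$. These are polynomially many proper subspaces. As $\eta$ varies, the curve $\tilde z_c$ meets each of them at most $r$ times. So one of polynomially many small values of $\eta$ works. $\square$

## 3 The Marking Test

In this section the coloring and $\mathcal H$ are fixed. We define the test from which our hypotheses are built, and bound the number of its errors.

The test has a *base* $b$, whose chamber has label 1, and a set $W$ of *references*. Its *table* holds the labels of all chambers that meet $\mathrm{conv}(b,w,w')$ for some $w,w'\in W\cup\{b\}$. The test also receives *advice* about facets and ridges. Correct advice says whether the face is singular and, if it is, which of its incident chambers have label 1. Section 4 explains how the advice is learned.

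> **Procedure TEST$(b,W,z)$:**
>
> **Input:** A point $z$ in general position with $b$ and $W$.
>
> 1. Get advice for all facets and ridges that meet $\mathrm{conv}(b,z,w,w')$ for some $w,w'\in W\cup\{b\}$. Call these faces *examined*.
> 2. Walk from $b$ to $z$. Mark the first chamber. On crossing a singular facet, mark the next chamber if it has label 1. On crossing a nonsingular facet, mark the next chamber if the previous one was marked. If the last chamber is unmarked, reject.
> 3. Call a chamber *known* if it is in the table or is incident to an examined singular face. Mark all known chambers of label 1.
> 4. As long as possible, mark a chamber that is between two marked chambers at an examined nonsingular face.
> 5. Reject if some known chamber whose label is not 1 is marked. Otherwise, accept.

*Figure 1: The marking test.*

Each simplex in Step 1 has dimension at most 3, so it meets $O(m^3)$ faces, and the test runs in polynomial time. Throughout this section we assume that the advice is correct.

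**Lemma 3.1** *If every chamber meeting $[b,z]$ has label at least 1, and the chamber of $z$ has label 1, then the test accepts.*

**Proof:** Along $[b,z]$ the label changes only at singular facets. So Step 2 marks exactly the chambers of label 1 on this segment. Steps 3 and 4 then mark only chambers of label 1, and Step 5 accepts. $\square$

Call a set *settled* if all chambers of label 1 that meet it are marked after Step 4. The next lemma is the triangle rule.

**Lemma 3.2** *Let $\Delta=\mathrm{conv}(a,p,q)$ lie in a simplex of Step 1, with $a,p,q$ in general position. Suppose that every chamber meeting $\Delta$ has label at least 1. If $[a,p]$ and $[a,q]$ are settled, then so is $\Delta$.*

**Proof:** Take the affine height function that is 0 at $a$ and 1 on $[p,q]$. Perturb it so that it is nonconstant on each line that $\mathcal H$ cuts in the plane of $\Delta$. If the perturbation is slight, none of the polygons $\overline{c\cap\Delta}$, for chambers $c$, attains its minimum height on $[p,q]$.

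Suppose that $\Delta$ is not settled. Among the unmarked chambers of label 1 that meet $\Delta$, choose $c$ whose polygon reaches lowest. Let $u$ be a lowest corner of this polygon. The sides $[a,p]$ and $[a,q]$ cross the known walls transversally and one at a time. If $u$ were on one of them, then $c$ would meet that side and be marked. Hence $u$ is interior to $\Delta$ and lies on a ridge $F$.

The ridge $F$ is nonsingular, since otherwise Step 3 marks $c$. All its incident chambers meet $\Delta$, and so all have label 1. Let $\pm e$ be the two directions of constant height in the plane. From $u$ they point into chambers $c_\pm$ that reach lower than $u$. These chambers are therefore marked.

Let $v$ point from $u$ into $c$. For large $K$, the directions $v/2\pm Ke$ point into $c_\pm$, and their sum is $v$. So $c$ is between $c_+$ and $c_-$, and Step 4 marks it, a contradiction. $\square$

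We come to the main lemma. Let $N=(m+3)T^2+1$.

**Lemma 3.3** *Let $b,w_1,\dots,w_N$ be regular points in general position. Suppose that for every $j$ the chamber of $w_j$ does not have label 1, but* TEST$(b,\{w_1,\dots,w_{j-1}\},w_j)$ *accepts. Then a discrepancy can be found, using color queries, in time polynomial in $N$, $n$, $L$ and the sizes of the points.*

**Proof:** We first describe where to search. We then show that if the search fails, one of the $N$ tests rejects.

*Critical points.* Let $I_i=[b,w_i]$. Write its points other than $b$ as $b+(w_i-b)/\rho_i$, where $\rho_i\ge1$. A vertex in the triangle $\mathrm{conv}(b,w_i,w_j)$ has the form

$$b+\alpha(w_i-b)+\beta(w_j-b),\qquad \alpha,\beta>0.$$

It lies on the segment joining the points with parameters $\rho_i$ and $\rho_j$ exactly when $\alpha\rho_i+\beta\rho_j=1$.

For every three distinct indices $i,j,k$, and every choice of one vertex in each of the three corresponding triangles, solve

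$$\alpha_1\rho_i+\beta_1\rho_j=1,\qquad \alpha_2\rho_j+\beta_2\rho_k=1,\qquad \alpha_3\rho_k+\beta_3\rho_i=1. \tag{2}$$

The determinant is $\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3>0$, so the solution is unique. The *critical points* of $I_i$ are $b$, the crossings of $I_i$ with $\mathcal H$, and the points whose parameter $\rho_i>1$ occurs in one of these solutions. There are $O(N^2m^6)$ of them.

*Posts.* Around each critical point $y\ne b$ of $I_i$ place two points $y^-,y^+\in I_i$, called *posts*, with $y^-$ on the side of $b$. Next to $b$ place only a post $b^+$. We require the following.

1. The intervals $[y^-,y^+]$ and $[b,b^+]$ on $I_i$ are disjoint. No wall, known or unknown, meets such an interval except possibly at its critical point.
2. If $H\in\mathcal H$ crosses two of the segments at $y$ and $x$, then $\mathrm{conv}(y^-,y,x,x^-)$ contains no vertex outside $H$.
3. Any three points among $b$ and the posts that are not all on one segment $I_i$ are in general position.

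The first two conditions hold for all offsets below a computable bound with polynomially many bits. Here we use that $b$ is regular, so no wall contains $I_i$.

For the third, choose the posts one at a time. Each possible violation puts the new post on a line through an earlier post and a vertex, on a line through two earlier posts, or on a plane through two earlier posts and the point where the span of three segments meets a flat of codimension 3. By the general position of $b,w_1,\dots,w_N$, these lines and planes miss $b$. Each therefore forbids at most one position of the new post.

All posts are regular. Because the polyhedra are closed, a critical point $y$ belongs to $P_{S(y^+)}$ and, if $y\ne b$, to $P_{S(y^-)}$.

*The search.* Consider the convex hull $\Delta$ of every set of at most three posts and critical points. For each chamber $c$ meeting $\Delta$, query a point of $c$ in the relative interior of $\Delta$, and compare its color with $\lambda(c)$. This takes polynomial time.

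Assume from now on that no discrepancy is found. Then the chamber of each post $y$ has label $\kappa(S(y))$. Moreover, (1) gives the following.

> $(*)$ If such a hull $\Delta$ is contained in $P_S$, and one of its defining points is a post $y$ with $S(y)=S$, then every chamber meeting $\Delta$ has label at least $\kappa(S)$.

*Partners.* A *slot* is an interval between consecutive posts of a segment, oriented away from $b$. It is *short* if it contains a critical point, and *long* otherwise. The *type* of a slot $[y,y']$ records its kind and the pair $(S(y),S(y'))$. For a short slot it also records which member of $\mathcal H$, if any, crosses the slot. Types are used only in the analysis.

A *partner* of a slot $\sigma\subseteq I_j$ is a slot $\sigma'$ of the same type on some $I_i$ with $i<j$. For long slots we also require that $\mathrm{conv}(\sigma\cup\sigma')$ contain no vertex.

For each of the at most $(m+1)T^2$ short types, only the first segment on which it occurs can have a slot of that type without a partner. We claim that for each of the at most $T^2$ long types there are at most two such segments.

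Otherwise, there are three long slots on three different segments such that the hull of each pair contains a vertex. These three vertices define a system (2). Each of its equations is satisfied by some parameters in the two corresponding slots. Long slots contain no critical points, so each coordinate of the solution lies strictly above or strictly below the parameter interval of its slot. Two of the three coordinates lie on the same side. The equation relating those two has positive coefficients, so the solution violates it. This proves the claim.

By the choice of $N$, there is a $j$ such that every slot of $I_j$ has a partner. We examine the accepting test on $w_j$.

*The active part.* Let $c_0,c_1,\dots$ be the chambers along $I_j$. Step 2 marks the last of them, whose label is not 1. Let $c_{e+1}$ be the first chamber marked in Step 2 whose label is not 1. The facet before it is nonsingular, and $c_e$ is marked in Step 2 and has label 1.

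Let $c_a,\dots,c_e$ be the maximal run of label 1 that ends at $c_e$. The facets inside this run are nonsingular, so Step 2 marks the whole run. If $a>0$, then $c_{a-1}$ has label 2. Indeed, if it had label 0, the facet after it would be nonsingular, and $c_{a-1}$ would be marked in Step 2, contrary to the choice of $e$.

The *active part* of $I_j$ starts at $b^+$ if $a=0$, and otherwise at the post just before the crossing into $c_a$. It ends at the post just before the crossing into $c_{e+1}$. It is settled, and its posts $y$ satisfy $\kappa(S(y))\ge1$.

*Linking.* Call an active post $y$ *linked* if $[y,x]$ is settled for every post $x$ on $I_1,\dots,I_{j-1}$ with $S(x)=S(y)$. It suffices to check this for one such $x$. For any other $x'$, the segment $[x,x']$ is settled by the table, and then $(*)$ and Lemma 3.2 settle the triangle $\mathrm{conv}(x,y,x')$.

We show by induction that every active post is linked. If $a=0$, apply $(*)$ and Lemma 3.2 to $\mathrm{conv}(b,b^+,x)$, whose two sides at $b$ are settled. If $a>0$, the first post $y$ has color 2. By $(*)$ the segment $[y,x]$ meets only chambers of label 2, so it is settled.

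Now let $[y,y']$ be an active slot with $y$ linked, and let $[x,x']$ be its partner. Then $[y,x]$ is settled, and we must settle $[y',x']$.

- Suppose that the slots are long. No known wall meets either slot, and no two known walls cross in the quadrilateral that the slots span. So $[y,x]$ and $[y',x']$ start in the same chamber and cross the same known walls in the same order. They meet the same chambers, and $[y',x']$ is settled.
- Suppose that the slots are short. The segment joining their critical points cuts the quadrilateral into two parts, contained in $P_{S(y)}$ and $P_{S(y')}$ respectively. Applying $(*)$ to two triangles in each part shows that all chambers meeting the quadrilateral have label at least 1. Lemma 3.2, with apex $y$, settles $\mathrm{conv}(y,y',x)$. With apex $x$ it then settles $\mathrm{conv}(x,y',x')$.

*The contradiction.* Let $y$ be the crossing from $c_e$ to $c_{e+1}$, on the wall $H\in\mathcal H$. The partner $[x^-,x^+]$ of $[y^-,y^+]$ crosses $H$ at a point $x$. Since $y^-$ is linked, $[y^-,x^-]$ is settled.

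Let $Q=\mathrm{conv}(y^-,y,x,x^-)$. By $(*)$, the chambers meeting $Q$ have label at least 1. Every known wall other than $H$ that meets $Q$ runs from $[y^-,x^-]$ to $[y,x]$. By Condition 2, no two of them cross in $Q\setminus H$. So every chamber meeting $Q$ meets $[y^-,x^-]$, and $Q$ is settled.

The segment $[y,x]\subseteq H$ passes through facets $F_0,\dots,F_s$, separated by ridges. Let $p_l$ be the chamber at $F_l$ on the side of $b$, and let $q_l$ be the chamber on the other side. Each $p_l$ meets $Q$. We claim that for every $l$,

$$\lambda(p_l)=1,\qquad \lambda(q_l)\ne1,\qquad q_l\text{ is marked.}$$

This holds for $l=0$, because $p_0=c_e$ and $q_0=c_{e+1}$. Suppose that it holds for some $l<s$, and consider the ridge between $F_l$ and $F_{l+1}$. If this ridge were singular, $q_l$ would be known and Step 5 would reject. So it is nonsingular. Hence $p_{l+1}$ does not have label 2, and so it has label 1 and is marked.

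Let $g=x-y$ and $v=w_j-b$. For small $\theta>0$, the directions $-g+3\theta v$ and $2g-2\theta v$ point from the ridge into $q_l$ and $p_{l+1}$. Their sum $g+\theta v$ points into $q_{l+1}$. Thus $q_{l+1}$ is between two marked chambers, and Step 4 marks it.

Symmetrically, $q_l$ is between $q_{l+1}$ and $p_l$. If $q_{l+1}$ had label 1, then so would $q_l$. This completes the induction.

Finally, $q_s$ contains $x^+$, which lies on an earlier segment. So $q_s$ is in the table, is marked, and does not have label 1. Step 5 rejects, contrary to assumption. $\square$

## 4 The Learning Algorithm

We first show that supplying the advice amounts to learning colorings of a higher level.

Let $E'$ be a flat of codimension 1 or 2. A *pattern* on $E'$ is a tuple of sectors $\Sigma_i$ with prescribed values $\gamma_i$, of one of two forms:

- **(A)** two sectors, with values $(1,2)$;
- **(B)** four sectors, not necessarily distinct, with $\Sigma_4$ between $\Sigma_2$ and $\Sigma_3$, and values $(1,1,1,0)$.

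For each pattern fix directions $v_i\in\Sigma_i$ of size $\mathrm{poly}(n,L)$, with $v_4=v_2+v_3$ in form (B). There are $O(m^6)$ patterns over all flats.

A pattern *holds* at a face $F$ spanning $E'$ if the corresponding chambers have the prescribed labels. The face is singular exactly when some pattern holds at it. In that case its chambers of label 1 are exactly those that occur first in a pattern that holds. So the advice for $F$ is determined by the set of patterns that hold at $F$.

**Lemma 4.1** *Let $\langle E,\kappa\rangle$ have level $k$. For every pattern on $E'$ there is a coloring $\langle E',\kappa'\rangle$ of level $k+1$ in which a regular rational point $u$ of $E'$ has color 1 if and only if*

$$\chi(u+\varepsilon v_i)=\gamma_i\quad\text{for all $i$ and small }\varepsilon>0.$$

*A color query to $\langle E',\kappa'\rangle$ at a point of size $\ell$ reduces to at most four color queries to $\langle E,\kappa\rangle$ at points of size $O(n\ell)+\mathrm{poly}(n,L)$.*

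**Proof:** Let $J_i$ be the set of polyhedra with the following property: for each of their inequalities $a\cdot x\le\beta$ that is tight on all of $E'$, the vector $(a\cdot v_i,a\cdot e_1,\dots,a\cdot e_r)$ is lexicographically nonpositive. The set $J_i$ does not depend on $u$.

At a regular point $u$ of $E'$, the tight inequalities are exactly those that are tight on all of $E'$. The other inequalities keep their signs under small steps. Since the polyhedra are closed, the perturbation of $u+\varepsilon v_i$ lies in exactly the polyhedra of $S_i=S(u)\cap J_i$. In particular, $\chi(u+\varepsilon v_i)=\kappa(S_i)$. Define

$$\kappa'(S)=\begin{cases}0&\text{if }\kappa(S\cap J_i)<\gamma_i\text{ for some }i,\\ 1&\text{if }\kappa(S\cap J_i)=\gamma_i\text{ for all }i,\\ 2&\text{otherwise.}\end{cases}$$

This function is monotone and has the required points of color 1. To evaluate a color, perturb the point within $E'$ to a regular point $u$, and query the points $u+\varepsilon v_i$.

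It remains to check the level. Let $u$ be regular and have color 1.

In form (A), $\kappa(S_1)=1$, so $|S_1|\ge k$. Since $\kappa(S_2)=2$, monotonicity gives $S_2\not\subseteq S_1$. Hence $|S(u)|\ge k+1$.

In form (B), both $S_2$ and $S_3$ have at least $k$ elements. The equality $v_4=v_2+v_3$ gives $J_2\cap J_3\subseteq J_4$, so $S_2\cap S_3\subseteq S_4$. If $S_2=S_3$, then $\kappa(S_4)\ge\kappa(S_2)=1$, whereas $\kappa(S_4)=0$. So $S_2\ne S_3$, and again $|S(u)|\ge k+1$. $\square$

A coloring of level $d+1$ has no point of color 1, and its learner always answers NO. Figure 2 gives the on-line learner for levels $k\le d$.

> **Algorithm LEARN_COLOR:**
>
> **State:** A set $\mathcal H$ of walls and a set of bases, both initially empty. Each base $b$ has a list $W_b$ of references and a table, which is completed by queries whenever $b$ or a reference is added. Each pattern has a *helper*, which is a learner for the coloring of Lemma 4.1.
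>
> **To predict at $x$:** Let $c$ be the chamber of $\tilde x$. By Lemma 2.5, choose $z\in c$ in general position with all bases and references. Answer YES if TEST$(b,W_b,z)$ accepts for some base $b$. Obtain the advice for a face $F$ from the helpers' predictions at $z_F$.
>
> **After a mistake at $x$:** Perform the steps below. If a discrepancy is found, add the resulting wall to $\mathcal H$, discard all bases, references and helpers, and stop.
>
> 1. Check whether $x$ is a discrepancy.
> 2. For every helper prediction that was used, let $u$ be the perturbation of $z_F$ within the helper's flat. Check whether one of the points $u+\varepsilon v_i$ is a discrepancy.
> 3. If one of these predictions was wrong, report that mistake to its helper and stop.
> 4. If $\lambda(c)=1$, then for each base $b$ check one point of $[b,z]$ in each chamber that this segment meets. Make $z$ a new base, with no references.
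> 5. If $\lambda(c)\ne1$, append $z$ to $W_b$ for one accepting base $b$. If now $|W_b|=N$, find a discrepancy by Lemma 3.3.

*Figure 2: An on-line algorithm for learning a coloring.*

**Lemma 4.2** *On a coloring of any level $k\ge1$, Algorithm* LEARN_COLOR *makes at most $m^{O(d)}$ mistakes. On points of size $\mathrm{poly}(n,L)$, each prediction and each update takes time $(nmL)^{O(d^2)}$, including the work of all helpers.*

**Proof:** Each discrepancy yields a new wall. The discrepancies therefore divide the run into at most $m+1$ phases, and $\mathcal H$ is fixed within a phase.

Suppose that an update gets past Step 3. By Step 2 and Lemma 4.1, the true answer of each consulted helper says whether its pattern holds at $F$. By Step 3, the helpers gave their true answers. So all tests ran with correct advice. By Step 1, the mistaken prediction was NO if $\lambda(c)=1$, and YES otherwise.

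We claim that the bases of a phase have distinct sets $S(b)$. Suppose that Step 4 adds $z$ although $S(z)=S(b)$ for an existing base $b$. Both points are regular and have color 1, so by (1) the color is at least 1 along $[b,z]$. No discrepancy was found, so all chambers on this segment have label at least 1. By Lemma 3.1 the test of $b$ accepted, a contradiction. Hence a phase has at most $T$ bases.

The references of a base satisfy the hypothesis of Lemma 3.3. So the phase ends when a base acquires $N$ references.

Let $M_k$ be the mistake bound at level $k$. We obtain

$$M_{d+1}=0,\qquad M_k\le(m+1)\bigl(1+T+TN+O(m^6)\,M_{k+1}\bigr).$$

Since $T$ and $N$ are $m^{O(d)}$, this gives $M_k=m^{O(d)}$.

We turn to the time. Every subspace in the recursion is the intersection of the initial subspace with boundaries of target inequalities. Kept in reduced echelon form, it has $\mathrm{poly}(n,L)$ bits, and so do its walls. By Lemma 2.5, all bases and references have polynomial size.

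A prediction makes $m^{O(d)}$ calls to helpers, and the recursion has depth at most $d$. This gives $m^{O(d^2)}$ calls in total. An update checks one prediction, performs $(nmL)^{O(d)}$ further operations and color queries, and triggers at most one update of a helper. By Lemma 4.1, a color query anywhere in the recursion becomes at most $4^d$ queries to the initial coloring, at points of size $(nmL)^{O(d)}$. The bound follows. $\square$

A coloring describes only the regular points of one subspace. To finish, we must handle boundary points and lower dimensional polyhedra.

For a list $Z=(z_0,\dots,z_k)$ of affinely independent points of size $\mathrm{poly}(n,L)$, let $E(Z)$ be their affine hull, and let

$$x(Z)=z_0+\sum_{i=1}^k\eta^i(z_i-z_0)$$

for a small $\eta$. For every target inequality, the sign of $a\cdot x(Z)-\beta$ is the first nonzero sign among $a\cdot z_0-\beta,\dots,a\cdot z_k-\beta$, or zero if there is none. It follows that $x(Z)$ is regular in $E(Z)$ and that $S(x(Z))\subseteq S(z_0)$. It also follows that a polyhedron containing $x(Z)$ and $z$ contains $x(Z,z)$, where $(Z,z)$ is the extended list.

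The coloring of $E(Z)$ by $\kappa(S)=\min\{|S|,1\}$ has level 1. (As in Section 2.3, two dummy coordinates are appended.) A color query to it costs one membership query.

> **Algorithm LEARN_POLYHEDRA:**
>
> **State:** A collection of lists $Z$ with $f(x(Z))=1$, initially empty. Each list has a copy of LEARN_COLOR for $E(Z)$.
>
> **Hypothesis:** On input $z$, compute $\bar z$ by Lemma 2.1. For every list with $\bar z\in E(Z)$, ask its copy to predict at $y_Z=\bar z+\eta\,(x(Z)-\bar z)$, where $\eta$ is small. Output 1 if some copy answers YES, and 0 otherwise.
>
> Ask equivalence queries until one succeeds. On a counterexample $z$:
>
> 1. If a consulted copy predicted wrongly, report the mistake to it.
> 2. Otherwise, if some list has $\bar z\notin E(Z)$ and $f(x(Z,\bar z))=1$, append $\bar z$ to it and give it a new copy of LEARN_COLOR.
> 3. Otherwise, create the list $(\bar z)$.

*Figure 3: An algorithm for learning unions of polyhedra with bounded overlap.*

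**Theorem 4.3** *Let $f$ be a union of closed convex polyhedra in $\Re^n$, given by at most $m$ inequalities with integer coefficients of absolute value at most $2^L$. Suppose that no point lies in more than $d$ of the polyhedra. Given $n,m,L,d$, Algorithm* LEARN_POLYHEDRA *exactly learns $f$ in deterministic time $(nmL)^{O(d^2)}$, using membership queries and at most $n\cdot m^{O(d)}$ equivalence queries. Its hypotheses can be evaluated in time $(nmL)^{O(d^2)}$.*

*Consequently, this class is PAC+MQ learnable under every distribution in time*

$$(nmL)^{O(d^2)}\cdot\frac1\epsilon\log\frac2\delta .$$

**Proof:** Consider a counterexample on which all consulted copies predicted correctly. If some $y_Z$ has color 1, then $f(\bar z)=1$, since the steps are small and the polyhedra are closed. So the hypothesis cannot wrongly output 1. Hence $f(z)=f(\bar z)=1$, and every consulted $y_Z$ has color 0. In particular, Step 3 preserves the condition $f(x(Z))=1$.

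We claim that Step 3 is reached only if $S(\bar z)\ne S(z_0)$ for the first point $z_0$ of every list. Suppose that $S(\bar z)=S(z_0)$ for a list $Z$, and take a polyhedron $P$ containing $x(Z)$. Then $P$ contains $z_0$, and hence $\bar z$. If $\bar z\notin E(Z)$, then $P$ contains $x(Z,\bar z)$, and Step 2 applies. If $\bar z\in E(Z)$, then $y_Z$ is interior to $P\cap E(Z)$, because $x(Z)$ is. So $y_Z$ has color 1, a contradiction.

Thus there are at most $T$ lists, and each is extended at most $n$ times. At most $T(n+1)$ copies of LEARN_COLOR are created, and each makes $m^{O(d)}$ mistakes by Lemma 4.2. This bounds the number of counterexamples by $n\cdot m^{O(d)}$.

All subspaces $E(Z)$ and points $y_Z$ have size $\mathrm{poly}(n,L)$, so the time bounds follow from Lemmas 2.1 and 4.2. The PAC+MQ statement follows from the simulation in Section 2.1. $\square$

**Remark 4.4** A polynomial-time algorithm for unrestricted overlap would learn DNF formulae in the PAC+MQ model. Given a formula $\varphi$, replace each positive literal by $x_i\ge0$ and each negative literal by $x_i\le0$. Add the $n$ hyperplanes $x_i=0$ as further polyhedra. The union has value 1 when some coordinate vanishes, and otherwise equals $\varphi$ at the sign pattern of the point. So membership queries to it can be simulated.

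**Remark 4.5** Real numbers are used only in the rounding of Lemma 2.1. All other computations, and all membership queries, involve rational numbers with $(nmL)^{O(d)}$ bits. We do not know whether the exponent $O(d^2)$ can be reduced to $O(d)$, or whether the dependence on $L$ can be removed in the PAC+MQ model.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] E. B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Trans. on Neural Networks*, 2(1):5–19, 1991.

[3] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. of the ACM*, 47(3):506–530, 2000.

[4] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica*, 22(1/2):76–90, 1998.

[5] A. Beimel and E. Kushilevitz. Learning unions of high dimensional boxes over the reals. *Information Processing Letters*, 73(5–6):213–220, 2000.

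[6] S. Ben-David, N. H. Bshouty, and E. Kushilevitz. A composition theorem for learning algorithms with applications to geometric concept classes. In *Proc. of 29th Symp. on the Theory of Computing*, pages 324–333, 1997.

[7] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proc. of 34th Conf. on Learning Theory*, pages 1358–1394, 2021.

[8] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

[9] P. W. Goldberg and S. Kwek. The precision of query points as a resource for learning convex polytopes with membership queries. In *Proc. of 13th Conf. on Computational Learning Theory*, 2000.

[10] S. Kwek and L. Pitt. PAC learning intersections of halfspaces with membership queries. *Algorithmica*, 22(1/2):53–75, 1998.

[11] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

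[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[13] H. Tietze. Über Konvexheit im kleinen und im großen und über gewisse den Punkten einer Menge zugeordnete Dimensionszahlen. *Mathematische Zeitschrift*, 28:697–707, 1928.
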